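# Sharp tail bounds for the cross-validation error of the lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hong and Fisher bound the gap between the $K$-fold cross-validation (CV) error and the average training error by a Rademacher complexity. For the lasso with $n$ bounded observations and $p$ variables, their bound has order $\sqrt{K\log p/n}$. We determine how far it can be improved in high dimensions. At confidence $1-1/n$, the best possible bound has order $\sqrt{\log p/n}+K/n$. With many folds, the worst-case probability that the gap exceeds a given multiple of $K/n$ is $(\log p/K)^s$, up to powers of $\log n$. The exponent $s$ is an integer, and we locate each of its jumps exactly. For larger deviations we obtain the exponent with its sharp constant. In particular, leave-one-out CV can report almost the largest possible error for an almost perfect lasso fit, with probability of order $\log p/n$. In these examples the lasso solution is unique and decodes a checksum of its training set. The upper bounds need no sparsity or eigenvalue condition.

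## 1. Introduction

The lasso is usually tuned, and the resulting model judged, by its CV error. That error is random, and a user needs to know how often it is badly wrong. An upper bound answers the question from one side only. In this paper we construct distributions on which cross-validation of the lasso fails nearly as often as it can, and we prove upper bounds that match them.

### 1.1 $K$-fold cross-validation

A sample of size $n$ is divided into $K$ folds of $m=n/K$ points. In round $q$ the model is fitted without fold $q$. Its mean loss on the remaining points is the *training error*, and its mean loss on fold $q$ is the *prediction error*. The *CV error* is the mean of the $K$ prediction errors. We study the *gap* $G$, which is the CV error minus the average training error. Throughout, $r=\sqrt{\log p/n}$.

### 1.2 Relevant literature

Xu, Hong and Fisher (2020) control the gap through the largest difference, over the model class, between the prediction and training errors in each round. Their bound contains the Rademacher complexity of a single fold. For the lasso, their main application, this term has worst-case order $\sqrt K\,r$. They assess tightness by simulation with $K=2$.

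For empirical risk minimizers, Kearns and Ron (1999) bound the error of leave-one-out CV with a polynomial dependence on the confidence. Cornec (2010) treats general $K$ for VC classes. Apart from a uniform convergence term, his tail bound is the minimum of a Markov term and a hold-out term. In our setting these read $Cr/t$ and $\exp(-cmt^2)$.

The classical lower bound uses the majority vote, whose predictions all change when a near-tie is broken. Nachum, Urbanke and Weinberger (2025, 2026) show that its CV error has mean squared error of order $\sqrt K/n$. The lasso cannot behave this way, because its objective is strongly convex in the fitted values. Two recent preprints (arXiv:2612.41595 and arXiv:2612.42377) give sharp variance bounds for general learning rules.

Exponential bounds for CV errors are available under stability assumptions (Avelin and Viitasaari, 2022; Lei, 2025). The lasso is not uniformly stable (Xu, Caramanis and Mannor, 2012), but that fact does not say how likely it is to fail in many rounds at once. Work on the cross-validated lasso mostly concerns the risk of the selected model (Homrighausen and McDonald, 2014; Chatterjee and Jafarov, 2015; Chetverikov, Liao and Chernozhukov, 2021). We know of no earlier determination of the worst-case tail of its CV error.

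Our examples borrow an idea from Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023), who use Varshamov–Tenengolts checksums to coordinate the errors of a one-inclusion graph algorithm. They are free to design the algorithm. Here the algorithm is fixed, and the checksum has to be built into the distribution.

### 1.3 Contribution

Let $\pi(t)$ be the largest probability that $G>t$ for the lasso with bounded data. Under the conditions stated in section 5, we prove three results.

1. The smallest $t$ with $\pi(t)\le1/n$ has order $r+K/n$, for every $K$.
2. When $t$ has order $K/n$ and is well above $r$, $\pi(t)$ equals $(\log p/K)^s$ up to powers of $\log n$. Here $s$ is the least integer with $\tau_s(m)>mt/4$, for explicit thresholds $\tau_s(m)$.
3. When $mt\to\infty$, $\pi(t)=(r^2/t)^{(1+o(1))mt/4}$.

For leave-one-out CV and fixed $t$, the correct order is therefore $r^2$, up to logarithms, where the Markov term gives $r$. For large folds, the correct exponent is linear in $t$ and carries a logarithm, where the hold-out exponent is quadratic.

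Section 2 gives the definitions. Sections 3 and 4 contain the upper and lower bounds, and section 5 combines them. All proofs are in Appendix A.

## 2. Definitions and assumptions

**Definition 2.1 (Fits and the gap).**

1. The observations are $Z_i=(y_i,\mathbf x_i)\in\mathbb R^{1+p}$, $i\le n$, with law $P$. The folds $I_1,\dots,I_K$ have size $m=n/K$, and $K\ge2$. For an index set $F$, write $P_Fg=|F|^{-1}\sum_{i\in F}g(Z_i)$. Write $Pg=\int g\,dP$.
2. The model class is $\Lambda=\{\beta:\|\beta\|_1\le1\}$, and the loss is $Q_\beta(y,\mathbf x)=(y-\mathbf x^T\beta)^2$.
3. The fit $\hat\beta_{-F}$ minimizes $P_{F^c}Q_\beta+\Omega(\beta)$ over $\Lambda$, where $\Omega$ is a penalty. *The lasso* means the constrained form, $\Omega=0$.
4. The gap is
$$G=\frac1K\sum_{q=1}^K\big(P_{I_q}-P_{I_q^c}\big)Q_{\hat\beta_{-I_q}}.$$

### 2.1 Complexity measures and thresholds

Two scales appear in the bounds:
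$$r=\sqrt{\log p/n},\qquad \sigma^2=C_0\,r^2\log^2(1/r),$$
where $C_0$ is a large absolute constant. The first is the worst-case order of the Rademacher complexity of $\Lambda$ on the whole sample. The second will bound the squared distance between fits on nearby training sets.

**Definition 2.2 (Thresholds).** For an integer $s\ge0$ and $N\sim\mathrm{Bin}(m,\theta)$,
$$\tau_s(m)=\max_{0\le\theta\le1}\mathbb E\big[N\,1\{N\le s\}\big]=\max_{0\le\theta\le1}m\theta\Pr\big(\mathrm{Bin}(m-1,\theta)<s\big).$$

For $k\le s$, $\Pr(N=k)$ decreases in $\theta$ once $m\theta\ge s$. Hence the maximum is attained with $m\theta\le s$, and $\tau_s(m)$ converges as $m\to\infty$ by Poisson approximation. Also $\tau_0=0$, $\tau_1(m)=(1-1/m)^{m-1}\ge1/e$, and $\tau_s(m)=m$ for $s\ge m$.

| $m$ | $\tau_1$ | $\tau_2$ | $\tau_3$ |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 2 | 1/2 | 2 | 2 |
| 3 | 4/9 | $2/\sqrt3$ | 3 |
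| $\infty$ | 0.368 | 0.840 | 1.371 |

The limits are the throughputs of slotted ALOHA with a receiver that resolves up to $s$ packets (Ghez, Verdú and Schwartz, 1988). The number $\tau_1(m)$ also occurs in the variance bound of arXiv:2612.41595.

### 2.2 Main assumptions

**A1.** The observations are i.i.d., with $|y|\le1$ and $\|\mathbf x\|_\infty\le1$. The folds do not depend on the data.

**A2.** The penalty $\Omega:\Lambda\to[0,\infty]$ is convex, lower semicontinuous and somewhere finite. Ties between minimizers are broken by a measurable rule that ignores the order of the training points.

**A3.** $p\ge n$ and $r\le1/8$.

Under A1 the loss lies in $[0,4]$, which explains the constant 4 in our results. A2 allows $L^1$ and ridge penalties and convex side constraints. In A3, $p\ge n$ can be arranged by adding zero columns.

We define $\pi(t)$ as the supremum of $\Pr(G>t)$ for the lasso under A1 and A2, with $n$, $K$ and $p$ given. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

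## 3. Upper bounds for CV errors

Let $\beta^*$ minimize $PQ_\beta+\Omega(\beta)$ over $\Lambda$, and put $e_{-F}=Q_{\hat\beta_{-F}}-Q_{\beta^*}$. We begin by comparing two fits on nested training sets.

**Lemma 3.1 (Stability).** *Assume A1–A3. Let $F\subset\Gamma$ be fixed index sets with $nr\le|\Gamma|\le n/2$ and $|\Gamma\setminus F|\le4nr$. With probability at least $1-p^{-4}$,*
$$\sup_{\beta\in\Lambda}|(P_{F^c}-P)Q_\beta|\le Cr,\qquad Pe_{-F}^2\le Cr,\tag{3.1}$$
$$|(P_\Gamma-P)e_{-\Gamma}|\le Cr,\qquad P(e_{-F}-e_{-\Gamma})^2\le\sigma^2.\tag{3.2}$$

The squared distance from a fit to $\beta^*$ is bounded only by $Cr$. Yet deleting about $\sqrt{n\log p}$ further points changes the fit by a squared distance of about $r^2$. Many rounds can therefore share one reference model, whose validation set is large.

**Theorem 3.1 (Upper bounds for any number of folds).** *Under A1–A3, for all $t>0$,*
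$$\Pr(G>Cr+t)\le\min\left\{\frac{\sigma^2}{mt^2},\ \Big(\frac{\sigma^2}{t}\Big)^{mt/4}\right\}+p^{-3}.$$
*Moreover, $\mathbb EG^2\le C(r^2+\sigma^2/m)$.*

The complexity term $Cr$ does not depend on $K$. The second moment is at most $\log p/n$ up to logarithms, even for leave-one-out CV. The $\sqrt K/n$ rate of the majority vote thus has no counterpart here.

When $mt$ is bounded, the exponent in Theorem 3.1 can be improved. A large gap then requires the fits to locate individual validation points that they have not seen. The next lemma limits how often this can happen.

**Lemma 3.2 (Locating held-out points).** *Fix $s\ge1$ and $\epsilon>0$, and let $m\ge s$. To each index set $F$ of size $m$ attach a set $H_F$ with $P(H_F)\le\mu$. The set may depend on the observations outside $F$ and on an auxiliary variable independent of the data. Let $N_F=\#\{i\in F:Z_i\in H_F\}$, and let $\bar N$ be its average over $F$ and the auxiliary variable. There are $c,C$, depending only on $s$ and $\epsilon$, such that $m^2\le cn$ implies*
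$$\Pr\big(\bar N>\tau_{s-1}(m)+\epsilon\big)\le C(m\mu)^s.$$

A bound for one fold at a time gives this conclusion only with $s-1$ in place of $\tau_{s-1}(m)$. The smaller threshold comes from comparing different ways of holding out points from the same sample.

**Theorem 3.2 (Upper bounds for many folds).** *Fix $s\ge1$ and $\epsilon>0$, and assume A1 and A2. Suppose that $n$ is large enough, $p\ge n^s$, $m\ge s$ and $K\ge\sqrt{n\log p}\,\log^2n$. If $mt/4\ge\tau_{s-1}(m)+\epsilon$, then*
$$\Pr(G>t)\le C\left(\frac{\log p\,\log^2n}{K}\right)^s.$$
*The constant $C$ and the lower limit on $n$ depend only on $s$ and $\epsilon$.*

## 4. Lower bounds for CV errors

**Theorem 4.1 (Lower bounds for the lasso).** *Let $s,w\ge1$ be integers, $\theta\in(0,1]$ and $\eta\in(0,1)$. Put*
$$\phi=\Pr\big(\mathrm{Bin}(m-1,\theta)<s\big),\qquad D=\Big\lceil\frac{n\theta}{\eta w}\Big\rceil,\qquad J=\binom{D+s}{s}.$$
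*Suppose that $p\ge2nJ2^{sw}/\eta$ and $0<t<4\theta(\phi-3\eta)$. Then there is a distribution satisfying A1 for which the lasso solution is unique on every training set and*
$$\Pr(G>t)\ge\frac{\eta^2m\theta}{2sJ}.$$
*The same holds for the unconstrained minimizer of $P_{F^c}Q_\beta+\lambda\|\beta\|_1$, for any $\lambda\in(0,2)$, if $0<t<(4-2\lambda)\theta(\phi-3\eta)$.*

In the example, a fraction $\theta$ of the observations carry a label. Suppose that the labels of the whole sample sum to a prescribed residue modulo a prime. Each training set then determines the checksum of its own validation fold. If that fold holds at most $s$ labelled points, the checksum usually reveals roughly where they are. The variables are arranged so that the lasso selects one that predicts badly there and well on every training point.

A single coincidence, with probability of order $1/J$, thus spoils many rounds at once. The mean number of points revealed per fold is about $m\theta\phi$. Maximizing it over $\theta$ gives $\tau_s(m)$.

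A variant handles deviations smaller than $K/n$, if side constraints are allowed.

**Theorem 4.2 (Lower bounds with side constraints).** *Let $p\ge23n$ and $0<t\le1/(5m)$. There are a distribution satisfying A1 and a polytope in $\Lambda$ such that least squares over the polytope always has a unique solution and*
$$\Pr(G>t)\ge c\min\Big\{1,\frac1{nmt^2}\Big\}.$$

For $p$ polynomial in $n$ and $t\ge Cr$, the Chebyshev term of Theorem 3.1 is therefore sharp up to logarithms among the procedures allowed by A2.

## 5. Application to the lasso

### 5.1 The tail of the gap

**Theorem 5.1 (The exponent is an integer).** *Fix $s\ge1$ and $\epsilon>0$. Suppose that $n$ is large enough, $p\ge n^{2s+2}$, $K\ge\sqrt{n\log p}\,\log^2n$ and*
$$\tau_{s-1}(m)+\epsilon\le\frac{mt}4\le\tau_s(m)-\epsilon.$$
*Then, with constants depending only on $s$ and $\epsilon$,*
$$c\left(\frac{\log p}{K}\right)^s\le\pi(t)\le C\left(\frac{\log p\,\log^2n}{K}\right)^s.$$

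Take $p$ to be a large fixed power of $n$. For leave-one-out CV, $\pi(t)=n^{-1+o(1)}$ for every $t\in(0,4)$. A gap of $3.99$ is thus about as likely, in the worst case, as a gap of $0.01$. With two points per fold, $\pi(t)$ is $n^{-1+o(1)}$ for $t<1$ and $n^{-2+o(1)}$ for $1<t<4$. With three points per fold, the exponent jumps at $t=16/27$ and at $t=8/(3\sqrt3)$.

**Theorem 5.2 (Larger deviations).** *Consider a sequence of problems with $t/r\to\infty$, $mt\to\infty$, $\limsup t<4$ and $p\ge n^{mt}$. Then*
$$\log\pi(t)=-(1+o(1))\,\frac{mt}{4}\,\log\frac{nt}{\log p}.$$

Some lower bound on $p$ is needed. If $\log p\le cmt^2$, the average of the suprema used by Xu, Hong and Fisher has mean at most $t/2$. McDiarmid's inequality then gives $\pi(t)\le\exp(-cnt^2)$. For fixed $t$, their complexity term therefore marks the onset of exponential concentration, to within a factor of order $\log n$ in $\log p$.

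### 5.2 The best confidence bound

**Corollary 5.1.** *Let $n$ be large and $n^4\le p\le e^{\sqrt n}$. For every $K$,*
$$c\left(\sqrt{\frac{\log p}{n}}+\frac Kn\right)\le\inf\{t:\pi(t)\le1/n\}\le C\left(\sqrt{\frac{\log p}{n}}+\frac Kn\right).$$

Up to about $\sqrt{n\log p}$ folds, the factor $\sqrt K$ in the Rademacher bound can simply be deleted. Beyond that point, every valid distribution-free bound at this confidence grows linearly in $K$.

These results also describe the CV error as an estimate of risk. By the uniform bound in (3.1), each training error is within $Cr$ of $\min_\Lambda PQ_\beta$, and so is the risk of the lasso refitted on all the data. The CV error minus that risk is therefore $G+O(r)$, outside an event of probability $O(p^{-3})$.

## 6. Conclusion

For the lasso, the Rademacher complexity of one fold overstates the gap between the CV and training errors. The complexity of the whole sample governs its typical size. Its tail is governed by the ability of the fits to locate held-out points, and that ability can be computed exactly at the level of exponents.

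Two limitations remain. First, Theorem 5.1 leaves a factor $\log^{2s}n$ and excludes the thresholds themselves. For $mt\to0$, we show sharpness only with side constraints. Second, the examples use many nearly collinear variables. They limit what can be proved without conditions on the design, and we do not claim that they are typical of data.

## Appendix A. Mathematical proofs

We use the inequalities of Hoeffding, Bernstein and Bennett as given by Boucheron, Lugosi and Massart (2013, chapter 2). We also use three classical facts.

- Bernstein's inequality remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4).
- If a transposition changes a function of a permutation of $n$ items by at most $b$, then under a uniform permutation the function exceeds its mean by $x$ with probability at most $\exp(-cx^2/(nb^2))$ (Maurey, 1979).
- Convolution with a log-concave distribution on the integers preserves unimodality (Keilson and Gerber, 1971).

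For a probability measure $\nu$, write $\|\gamma\|_\nu^2=\nu(\mathbf x^T\gamma)^2$. The first lemma is of a known type (Srebro, Sridharan and Tewari, 2010). We prove it by the sampling argument of Schapire, Freund, Bartlett and Lee (1998).

**Lemma A.1.** *Assume A1 and A3, and let $|A|\ge n/2$. Each of the following holds with probability at least $1-p^{-5}$:*

1. $\sup_{\beta\in\Lambda}|(P_A-P)Q_\beta|\le Cr$.
2. $\|\gamma\|_P^2\le48\|\gamma\|_{P_A}^2+Cr^2\log^2(1/r)$ *for all* $\gamma\in\Lambda$.

*Proof.* Each $Q_\beta$ is a linear combination, with total absolute weight at most 4, of products of two coordinates of $(y,\mathbf x)$. Hoeffding's inequality and a union bound give part 1.

For part 2, put $g=\mathbf x^T\gamma$. Let $a$ range over the numbers $2^{-l}\ge r/2$ with $l\ge1$. Pointwise,
$$g^2\le r^2+4\sum_aa^21\{|g|>a\},\qquad\sum_aa^21\{|g|>a/2\}\le6g^2.\tag{A.1}$$

Fix $a$ and let $k=\lceil Ca^{-2}\log(1/r)\rceil$. Let $\tilde g$ be the average of $k$ independent random elements of $\{0,\pm x_1,\dots,\pm x_p\}$, each with mean $g$. At each point, $|\tilde g-g|>a/4$ has probability at most $r^2$.

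There are at most $(2p+1)^k$ sets $E=\{|\tilde g|>3a/4\}$. For each of them, $\mathbb E\exp(-|A|P_A(E))\le\exp(-|A|P(E)/2)$. Markov's inequality and a union bound over all sets and levels show that, with probability at least $1-p^{-5}$, all of them satisfy
$$P(E)\le2P_A(E)+Ckr^2.$$
Averaging over $\tilde g$ gives $P(|g|>a)\le2P_A(|g|>a/2)+Ckr^2$. Insert this in (A.1). There are $O(\log(1/r))$ levels, which gives part 2. ∎

The next lemma combines Bennett's inequality with the convexity argument of Blum, Kalai and Langford (1999).

**Lemma A.2.** *Let $W$ be an average of variables $m(P_F-P)g$. Suppose that in each of them $|F|=m$, the function $g$ depends only on observations outside $F$, $g\le b$ and $Pg^2\le\sigma^2$. Then $\mathbb EW^2\le m\sigma^2$ and, for $x>0$,*
$$\Pr(W>x)\le\left(\frac{em\sigma^2}{bx}\right)^{x/b}.$$

*Proof.* Condition on the observations outside $F$. Each variable then has second moment at most $m\sigma^2$. Its moment generating function at $\lambda\ge0$ is at most $\exp(m\sigma^2e^{\lambda b}/b^2)$. By Jensen's inequality, both bounds pass to $W$. Apply Markov's inequality with $e^{\lambda b}=bx/(m\sigma^2)$. If this ratio is below 1, the claim is trivial. ∎

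### Proof of Lemma 3.1

We intersect fewer than ten events, each failing with probability at most $p^{-5}$. This suffices because A3 forces $p>10$.

Put $\Phi_\nu(\beta)=\nu Q_\beta+\Omega(\beta)$. If $\beta_\nu$ minimizes $\Phi_\nu$, convexity and the quadratic form of the loss give
$$\|\beta-\beta_\nu\|_\nu^2\le\Phi_\nu(\beta)-\Phi_\nu(\beta_\nu).\tag{A.2}$$
Also $|Q_\beta-Q_{\beta'}|\le4|\mathbf x^T(\beta-\beta')|$.

Write $A=\Gamma^c$, $T=F^c$, $B=\Gamma\setminus F$, $\beta=\hat\beta_{-\Gamma}$ and $\beta'=\hat\beta_{-F}$. Apply Lemma A.1(1) to $A$ and $T$. It shows that $\Phi_P(\beta)$ and $\Phi_P(\beta')$ are within $Cr$ of $\Phi_P(\beta^*)$, and that $\Phi_{P_T}(\beta^*)-\Phi_{P_T}(\beta')\le Cr$. By (A.2),
$$Pe_{-\Gamma}^2,\quad Pe_{-F}^2,\quad P_Te_{-F}^2\ \le\ Cr.$$
This proves (3.1). Condition on the observations in $A$. Since $\log p/|\Gamma|\le r$, Bernstein's inequality gives the first part of (3.2).

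For the second part we may assume that $B$ is nonempty. We have $|T|\Phi_{P_T}=|A|\Phi_{P_A}+|B|\Phi_{P_B}$. So (A.2) and the optimality of $\beta'$ give
$$|A|\,\|\beta'-\beta\|_{P_A}^2\le|B|\big(\Phi_{P_B}(\beta)-\Phi_{P_B}(\beta')\big).$$
The bracket equals
$$(P_B-P)e_{-\Gamma}+(P_T-P_B)e_{-F}+(P-P_T)e_{-F}+\big[\Phi_P(\beta)-\Phi_P(\beta')\big].$$

The last two terms are at most $Cr$, and $|B|r\le4\log p$. By Bernstein's inequality given $A$, the first term multiplied by $|B|$ is at most
$$C\big(\sqrt{|B|r\log p}+\log p\big)\le C\log p.$$
For the second term, condition on the unordered observations in $T$. By A2 this fixes $e_{-F}$, and the observations in $B$ are then a sample without replacement. The same bound follows.

Hence $\|\beta'-\beta\|_{P_A}^2\le Cr^2$. Lemma A.1(2), applied to $(\beta'-\beta)/2$, completes the proof. ∎

### Proof of Theorem 3.1

We partition the folds into groups. If $m\ge nr$, each fold is its own group. Otherwise put $l=\lceil nr/m\rceil$ and form groups of between $l$ and $2l$ folds. Each group then has between $nr$ and $4nr\le n/2$ points.

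Let $\Gamma(q)$ be the group containing fold $q$. With probability at least $1-p^{-3}$, Lemma 3.1 holds for all pairs $I_q\subset\Gamma(q)$.

A fixed function contributes zero to $G$, so we may replace $Q_{\hat\beta_{-I_q}}$ by $e_{-I_q}$. By (3.1),
$$\Big|G-\frac1K\sum_q(P_{I_q}-P)e_{-I_q}\Big|\le Cr.\tag{A.3}$$
By (3.2),
$$\Big|\frac1K\sum_q(P_{I_q}-P)e_{-\Gamma(q)}\Big|=\Big|\sum_\Gamma\frac{|\Gamma|}n(P_\Gamma-P)e_{-\Gamma}\Big|\le Cr.$$

Let $h_q=e_{-I_q}-e_{-\Gamma(q)}$ if this function has second moment at most $\sigma^2$ under $P$, and let $h_q=0$ otherwise. Then $h_q\le4$, and $h_q$ depends only on observations outside $I_q$. Put $W=K^{-1}\sum_qm(P_{I_q}-P)h_q$.

On the event above, $|G-W/m|\le Cr$. Lemma A.2 with $b=4$ and $x=mt$ gives both tail bounds. Together with $|G|\le4$, it also gives the second moment. ∎

### Two lemmas on sequential sampling

**Lemma A.3.** *Let $1\ge\theta_1\ge\dots\ge\theta_s\ge0$. Let $T_k$ be the sum of the first $k$ of $s$ independent geometric waiting times on $\{1,2,\dots\}$ with these success probabilities. A zero probability means an infinite wait. For every $L\ge1$,*
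$$\Psi(\theta):=\sum_{k=1}^s\Pr(T_k=L)\le\frac{\tau_s(L)}L.$$

*Proof.* If all rates equal $\theta_1$, then $\Psi=\theta_1\Pr(\mathrm{Bin}(L-1,\theta_1)<s)$, and the claim is Definition 2.2. We show that equal rates are optimal. Since $\Psi$ is a polynomial, it suffices to consider positive rates.

Let $g_i$ be the geometric mass function with rate $\theta_i$. Put $f_k=g_1*\dots*g_k$, $R_i=\sum_{k\ge i}f_k$ and $u_i=g_i*R_i$. The generating function $\hat g_i(z)=\theta_iz/(1-(1-\theta_i)z)$ satisfies
$$\frac{\partial\hat g_i}{\partial\theta_i}=\frac{1-z}{\theta_i^2z}\,\hat g_i^{\,2}.$$
Therefore
$$\partial_i\Psi=\theta_i^{-2}\big(u_i(L+1)-u_i(L)\big).$$

We claim that, for $i<j$,
$$\partial_i\Psi>0\quad\Longrightarrow\quad\partial_j\Psi\ge0.\tag{A.4}$$
Write
$$u_i=\sum_{k=i}^{j-1}g_i*f_k+g_i*R_j.$$
Each $g_i*f_k$ is unimodal. Also $R_j=f_{j-1}*\rho$, where $\rho(l)$ is the probability of a success at time $l$ for the process started at stage $j$. This probability is the expected current rate, taken to be zero after the last success. It is nonincreasing for $l\ge1$. Hence $g_i*R_j$ is unimodal too.

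If $\partial_i\Psi>0$, one of these summands increases strictly from $L$ to $L+1$. That summand is nondecreasing on $(-\infty,L+1]$.

Now $u_j=g_j*R_j$ is the convolution of that summand with a nonnegative sequence on $\{0,1,\dots\}$. Indeed, $R_j$ has $f_k$ as a convolution factor for $k<j$, and $\hat g_j/\hat g_i$ has nonnegative coefficients because $\theta_j\le\theta_i$. So $u_j(L+1)\ge u_j(L)$, which proves (A.4).

For small $\gamma>0$, maximize $\Psi(\theta)-\gamma(\theta_1-\theta_s)$ over $1\ge\theta_1\ge\dots\ge\theta_s\ge\gamma$. Suppose that $\theta_1>\theta_s$ at a maximizer. The coordinates equal to $\theta_1$ can be lowered together, so one of them has $\partial_i\Psi>0$. The coordinates equal to $\theta_s$ can be raised together, so one of them has $\partial_j\Psi<0$. This contradicts (A.4).

The maximizer therefore has equal rates, and $\Psi\le\tau_s(L)/L+\gamma$ on this region. Let $\gamma\to0$. ∎

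The next lemma turns one successful prediction into a sequence of them. Repeated decoding is used in a similar spirit in the sketching lower bounds of Kapralov et al. (2017).

**Lemma A.4.** *Let $\xi_1,\dots,\xi_L$ be i.i.d. on a finite set. Let $\chi(\xi_1,\dots,\xi_{L-1};\xi_L)\in[0,1]$ be symmetric in its first $L-1$ arguments. Let $\chi_k$ be obtained by integrating out all but $k$ of those arguments. For $1\le s\le L$ and $\delta>0$, call $(\xi_1,\dots,\xi_s)$ a chain if*
$$\chi_{k-1}(\xi_1,\dots,\xi_{k-1};\xi_k)\ge\delta\quad\text{for }k=1,\dots,s.$$
*If $\omega$ is the probability of a chain, then*
$$\mathbb E\chi\le\tau_{s-1}(L)/L+2^L(\delta+\omega).$$

*Proof.* Extend the sequence indefinitely and scan it, keeping a list that starts empty. When the list is $(a_1,\dots,a_k)$, call $\xi$ *eligible* if $\chi_l(a_1,\dots,a_l;\xi)\ge\delta$ for all $0\le l\le k$. Append an eligible item if $k<s-1$. There are three cases for $\xi_L$.

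*It is not eligible.* Then $\chi_{|B|}(\xi_B;\xi_L)<\delta$ for some $B\subset\{1,\dots,L-1\}$. For each fixed $B$, the integral of $\chi$ over this event is at most $\delta$. This case contributes at most $2^L\delta$.

*It is eligible but the list is full.* Then some subsequence ending in $\xi_L$ is a chain. This has probability at most $2^L\omega$.

*It is appended.* Given the current list, the wait for the next eligible item is geometric and independent of that item. The eligible set shrinks as the list grows. Conditionally on the appended items, the waits are thus independent and geometric, with nonincreasing rates. By Lemma A.3, this case has probability at most $\tau_{s-1}(L)/L$. ∎

### Proof of Lemma 3.2

Call $i\in F$ a *hit* if $Z_i\in H_F$. Since $H_F$ is independent of the observations in $F$,
$$\mathbb E\big[N_F1\{N_F\ge s\}\big]\le s\,\mathbb E\binom{N_F}s\le s(m\mu)^s.$$
Let $\bar N'$ be the average of $N_F1\{N_F<s\}$. By Markov's inequality, $\bar N\le\bar N'+\epsilon/5$ outside an event of probability $C(m\mu)^s$.

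Choose $L_0\ge s$ so large that $s^3/L_0\le\epsilon/10$ and $\tau_{s-1}(L_0)\le\tau_{s-1}(m')+\epsilon/5$ for all $m'\ge L_0$. Put $L=m$ if $m\le L_0^2$, and $L=L_0$ otherwise.

Fix the sample and draw $m$ indices independently and uniformly. Arrange the first $L\lfloor m/L\rfloor$ into $L$ equal blocks $\xi_1,\dots,\xi_L$. With probability at least $1-m^2/n$ the indices are distinct, and they then form a uniform set $F$ in uniform order.

Say that a block *succeeds* if all $m$ indices are distinct and the block contains a hit. Let $\chi(\xi_1,\dots,\xi_{L-1};\xi_L)$ be the probability that $\xi_L$ succeeds, given the sample and the blocks.

Suppose that $N_F<s$. The probability that two hits share a block, or that a hit lies in no block, is zero if $L=m$. Otherwise it is at most $s^2/L_0$. Thus, for small enough $c$,
$$\bar N'\le L\,\mathbb E_\xi\chi+s^3/L_0+sm^2/n\le L\,\mathbb E_\xi\chi+\epsilon/5.$$
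Apply Lemma A.4 with $\delta=\epsilon/(5L2^L)$. We obtain
$$\bar N'\le\tau_{s-1}(m)+3\epsilon/5+L2^L\omega,\tag{A.5}$$
where $\omega$ depends on the sample.

Now fix the blocks $\xi_1,\dots,\xi_s$ and let the sample vary. They can form a chain only if their indices are distinct. The quantity $\chi_{k-1}(\xi_1,\dots,\xi_{k-1};\xi_k)$ does not involve the observations in $\xi_1,\dots,\xi_{k-1}$, because those indices belong to every set $F$ in the average. Its expectation over the observations in $\xi_k$, with all others fixed, is at most $m\mu$. So the $k$th chain condition has conditional probability at most $m\mu/\delta$.

Integrate over the observations in $\xi_1$, then those in $\xi_2$, and so on. This gives $\mathbb E\omega\le(m\mu/\delta)^s$. Hence $L2^L\omega\le\epsilon/5$ outside an event of probability $C(m\mu)^s$, and (A.5) finishes the proof. ∎

### Proof of Theorem 3.2

Constants may depend on $s$ and $\epsilon$. The hypothesis on $K$ gives $mr\le1/\log^2n$. Thus A3 holds for large $n$, and $m^2/n\to0$.

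Call an event *negligible* if its probability is $O((m\sigma^2)^s)$. Since $m\sigma^2\ge1/n$, events of probability $O(n^{-s})$ are negligible. Put $\epsilon'=\epsilon/2$ and
$$X(F)=m(P_F-P)e_{-F}.$$
Let $\bar X$ be the average of $X(F)$ over all $F$ of size $m$.

*Step 1: from the folds to all subsets.* By (A.3), $mG\le K^{-1}\sum_qX(I_q)+o(1)$ outside a negligible event. By (3.1), Bernstein's inequality and $mr\le1$,
$$\Pr\big(|X(F)|>C\log n\big)\le2n^{-s-2}.$$
Let $\tilde X$ be $X$ clipped at $\pm C\log n$. As $|X|\le8m$, we have $\mathbb E|X-\tilde X|\le16n^{-s-1}$. Outside a negligible event, clipping therefore changes both $K^{-1}\sum_qX(I_q)$ and $\bar X$ by $o(1)$.

Given the unordered sample, its order is uniform. The conditional mean of $K^{-1}\sum_q\tilde X(I_q)$ is the average of $\tilde X$ over all $F$. By A2, a transposition changes at most two terms. A deviation of $\epsilon'$ thus has probability at most
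$$\exp\big(-cK^2/(n\log^2n)\big)\le\exp(-c\log^3n).$$
Consequently $mG\le\bar X+\epsilon'+o(1)$ outside a negligible event.

*Step 2: subtracting a reference model.* Choose $\Gamma\supset F$ uniformly with $|\Gamma\setminus F|=\lceil nr\rceil$, and write $\mathrm{av}$ for the average over such pairs. Let $h=e_{-F}-e_{-\Gamma}$ if this function has second moment at most $\sigma^2$, and let $h=0$ otherwise.

The fraction of pairs violating (3.2) has mean at most $p^{-4}$. Outside a negligible event it is at most $p^{-2}$. For fixed $\Gamma$, the average of $P_F$ is $P_\Gamma$. Hence
$$\bar X\le\mathrm{av}\,m(P_F-P)h+Cmr+Cmp^{-2}.$$

*Step 3: counting large values.* Let $H_F=\{h>\epsilon'/s\}$. Then $P(H_F)\le C\sigma^2$, and
$$m(P_F-P)h\le4N_F+m(P_F-P)\big(h1_{H_F^c}\big).$$
By Lemma A.2 with $b=\epsilon'/s$, the average of the last term is at most $\epsilon'$ outside a negligible event. By Lemma 3.2, with the choice of $\Gamma$ as the auxiliary randomness, $\bar N\le\tau_{s-1}(m)+\epsilon'$ outside a negligible event.

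Altogether, outside a negligible event,
$$mG\le4\tau_{s-1}(m)+3\epsilon+o(1)<mt.$$
Finally, $m\sigma^2\le C\log p\,\log^2n/K$. ∎

### Proof of Theorem 4.1

*Step 1: labels and checksums.* Arrange $Dw$ cells in $D$ rows of length $w$. Each observation is determined by a label $u$. The label is blank with probability $1-\theta$, and is otherwise a uniform cell.

A *pattern* is a multiset of at most $s$ rows, so there are $J$ patterns. Choose a prime $M\in[J/\eta,2J/\eta]$, and note that $M>s$.

We use random binning, as in Slepian–Wolf coding. Give each row an independent uniform value in $\{0,\dots,M-1\}$. Let $v(u)$ be the value of the row of $u$, with $v=0$ for a blank. The *checksum* of a pattern is the sum of its values modulo $M$.

Two distinct patterns have equal checksums with probability $1/M$. Call a pattern *identifiable* if no other pattern shares its checksum. A given pattern is identifiable with probability at least $1-\eta$.

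Call an observation *exposed* if three conditions hold:

- its label is a cell;
- no other observation has that cell;
- the rows of the nonblank labels in its fold form an identifiable pattern.

Given the first condition, the second fails with probability at most $n\theta/(Dw)\le\eta$. The third fails with probability at most $1-\phi+\eta$. The number $Y$ of exposed observations therefore satisfies $\mathbb EY\ge n\theta(\phi-2\eta)$. Since $Y\le sK$,
$$\Pr\big(Y\ge n\theta(\phi-3\eta)\big)\ge\eta m\theta/s.$$
We can thus fix the row values and a residue $v_0$ so that the event
$$E=\Big\{Y\ge n\theta(\phi-3\eta),\ \ \sum_{i=1}^nv(u_i)\equiv v_0\ \ (\mathrm{mod}\ M)\Big\}$$
has probability at least $\eta m\theta/(sM)\ge\eta^2m\theta/(2sJ)$.

*Step 2: the variables.* For $0\le k<nM$, let $H(k)$ be the set of cells in the rows of the identifiable pattern with checksum $v_0-k$. If there is no such pattern, let $H(k)$ be empty. Then $|H(k)|\le sw$.

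Put $n_t=n-m$ and $y\equiv1$. Fix $0<a<2\alpha<2$ and a small $\zeta>0$. For each pair $j=(k,U)$ with $U\subset H(k)$, define
$$x_j(u)=\alpha-a\,1\{u\in U\}-\zeta c_j(u),\qquad c_j(u)=\Big(v(u)-\frac k{n_t}\Big)^2-\frac{|U|}{2swn_t^2}.\tag{A.6}$$
There are at most $nM2^{sw}\le p$ such variables, and we set any remaining ones to zero. A1 holds when $\zeta$ is small.

*Step 3: the lasso solution.* Fix a training set $T$ and put $V=\sum_{i\in T}v(u_i)$. Then
$$\sum_{i\in T}c_{(k,U)}(u_i)=\text{const}+\frac1{n_t}\Big[(k-V)^2-\frac{|U|}{2sw}\Big].$$
Call $(k,U)$ *clean* if $U$ contains no training label. Among clean pairs, this sum has the unique minimizer
$$j^*=(V,U^*),\qquad U^*=H(V)\setminus\{u_i:i\in T\}.$$

Consider the coefficient vector equal to 1 at $j^*$ and zero elsewhere. Its training residuals are $\rho_i=1-\alpha+O(\zeta)$. For a clean $j\ne j^*$,
$$\sum_{i\in T}\rho_i(x_{j^*}-x_j)(u_i)=\zeta(1-\alpha)\sum_{i\in T}(c_j-c_{j^*})(u_i)+O(\zeta^2)>0.\tag{A.7}$$
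For an unclean $j$, the left side is at least $(1-\alpha)a-O(\zeta)>0$. For every pair $j$,
$$\sum_{i\in T}\rho_i(x_{j^*}+x_j)(u_i)\ge n_t(1-\alpha)(2\alpha-a)-O(\zeta)>0.$$
Also $\sum_{i\in T}\rho_ix_{j^*}(u_i)>0$, which handles the zero variables.

There are finitely many training sets, so one $\zeta$ makes all these inequalities hold. The objective then has a positive derivative toward every other vertex of $\Lambda$. By convexity, this coefficient vector is the unique lasso solution.

*Step 4: the gap.* Suppose that $E$ occurs and that fold $q$ contains an exposed observation. In round $q$, the residue $v_0-V$ is the checksum of that fold's pattern. The cell of the exposed observation therefore lies in $H(V)$. It is not a training label, so it lies in $U^*$.

The loss at that observation is $(1-\alpha+a)^2+O(\zeta)$. Every other validation loss is at least $(1-\alpha)^2-O(\zeta)$, and every training loss is $(1-\alpha)^2+O(\zeta)$. Hence, on $E$,
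$$G\ge\big(a^2+2a(1-\alpha)\big)\,\theta(\phi-3\eta)-O(\zeta).\tag{A.8}$$
Take $\alpha$ near 1 and $a$ near 2, and then take $\zeta$ small. The right side exceeds $t$.

*The penalized form.* Take $\alpha>\lambda/2$ and solve the problem using variable $j^*$ alone. Its coefficient is $b=(1-\lambda/(2\alpha))/\alpha+O(\zeta)>0$, and its residuals are $\lambda/(2\alpha)+O(\zeta)$.

The inequalities of Step 3 hold with $\lambda/(2\alpha)$ in place of $1-\alpha$. Every other variable thus has strictly smaller absolute inner product with the residuals. The optimality conditions show that this is the unique solution of the full problem.

The factor in (A.8) becomes $(ab)^2+ab\lambda/\alpha$. It tends to $4-2\lambda$ as $\zeta\to0$, $\alpha\to1$ and $a\to2$. ∎

### Proof of Theorem 4.2

Take $s=1$, $\theta=1/m$ and $\eta=1/20$, so that $\phi-3\eta>1/5$. Let $w$ be the largest power of two not exceeding $\min\{K,(5mt)^{-2}\}$. Use the labels above and the functions (A.6), now with $\alpha=0$ and $a=1/(2\sqrt w)$.

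As variables, take $1$, $v/M$, $(v/M)^2$ and, for each row, the $w$ Walsh functions on that row, extended by zero. Their number is $Dw+3\le23n$.

Each set $U$ lies in one row. By Parseval's identity and the Cauchy–Schwarz inequality, the Walsh coefficients of $1_U$ have $L^1$ norm at most $\sqrt w$. So each function (A.6) equals $\mathbf x^T\beta_j$ with $\|\beta_j\|_1\le1/2+O(\zeta)\le1$.

Let the polytope be the convex hull of the $\beta_j$. Inequality (A.7) and its version for unclean pairs show that $\beta_{j^*}$ is the unique minimizer. By (A.8), $G>1/(5m\sqrt w)\ge t$ on $E$. Finally, $J=D+1\le22K/w$, so
$$\Pr(E)\ge cw/K\ge c\min\{1,1/(nmt^2)\}.\qquad∎$$

### Proof of Theorem 5.1

The range of $t$ is empty unless $s\le m$, so Theorem 3.2 gives the upper bound.

For the lower bound, let $\theta$ attain $\tau_s(m)$, with $1/e\le m\theta\le s$. Take $\eta=\epsilon/(4s)$ and $w=\lfloor\log p/(2s)\rfloor$. Then
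$$4\theta(\phi-3\eta)\ge\frac4m\Big(\tau_s(m)-\frac{3\epsilon}4\Big)>t.$$
The hypotheses imply $K\ge\log p$, so $J\le(D+1)^s\le C(K/\log p)^s$. For large $n$, we have $2nJ/\eta\le n^{s+1}\le\sqrt p$ and $2^{sw}\le\sqrt p$. Theorem 4.1 gives $\pi(t)\ge c/J$. ∎

### Proof of Theorem 5.2

We have $r\to0$, and eventually $1/r\le t/r^2\le n$. Hence $\log(t/\sigma^2)\sim\log(t/r^2)$ and $p^{-3}\le(r^2/t)^{mt}$. Theorem 3.1, applied at $t-Cr=(1-o(1))t$, gives the upper bound.

For the lower bound, fix a small $\eta>0$ and put
$$\theta=(1+5\eta)t/4\le1,\qquad s=\lceil(1+\eta)m\theta\rceil,\qquad w=\lfloor\log p/(2s)\rfloor.$$
Eventually $s\le0.4\,mt$, and so $w\to\infty$. By Chebyshev's inequality $\phi\to1$, so eventually $4\theta(\phi-3\eta)>t$. Since $D/s=O(t/r^2)$,
$$\log J\le s\log\big(e(1+D/s)\big)\le(1+o(1))\,s\log(t/r^2).$$

In particular, $\log J\le(0.4+o(1))\log p$. Also $2^{sw}\le\sqrt p$ and $\log n=o(\log p)$. Theorem 4.1 therefore applies and gives $\log\pi(t)\ge-\log J-O(1)$. Let $\eta\to0$. ∎

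### Proof of Corollary 5.1

Apply Theorem 3.1 with $t=r+40/m$. Since $r\le n^{-1/4}$, we have $\sigma^2/t\le n^{-1/5}$ for large $n$. Thus $\pi(Cr+t)\le n^{-2}+p^{-3}\le1/n$.

Next apply Theorem 4.1 with $s=1$, $\theta=1/m$, $\eta=1/20$ and $w=\lfloor(\log p)/2\rfloor$. For large $n$ it gives
$$\pi(0.8/m)\ge c\min\{1,\log p/K\}>1/n.$$

It remains to show that $\pi(cr)>1/n$. Let $y\equiv1$, and let the coordinates of $\mathbf x$ be independent random signs. Every $\beta$ has risk at least 1, so the CV error has mean at least 1.

Form $n$ disjoint blocks of $\lfloor p/n\rfloor$ variables. In each block, select the first variable with the largest training mean. The standard lower bound for the maximum of independent binomials shows that this mean has expectation $\rho\ge cr$.

The selected columns are independent, and by symmetry each of their training entries has mean $\rho$. Their average is a feasible predictor, with expected training error
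$$1-2\rho+\frac1n+\Big(1-\frac1n\Big)\rho^2\le1-\rho+\frac1n.$$
Hence $\mathbb EG\ge cr$. Since $G\le4$, it follows that $\Pr(G>cr/2)\ge cr/8>1/n$. ∎
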